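\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\Eh}{\mathcal E_h}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ee}{\mathrm e}

\title{Existence of a uniformly conditioned Schwarz method with one coarse function per subdomain for planar $P_1$ discontinuous Galerkin multiscale problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-level additive Schwarz preconditioners for the $P_1$ weighted symmetric interior penalty discretization of a diffusion problem whose scalar coefficient is positive, constant on each element, and otherwise arbitrary. For every shape regular planar mesh of $N$ triangles, every such coefficient and every $2\le m\le N$, we prove that there exist $O(N/m)$ subdomains of at most $m$ triangles, with no triangle in more than three of them, such that one partition of unity function per subdomain is a sufficient coarse space. The condition number is bounded independently of $N$, $m$ and the coefficient. The subdomains depend on the coefficient and need not be connected, and the proof does not give a fast way to find them. In three dimensions the statement is false. There, for any prescribed condition number, large $m$ and uniform meshes with $N\ge m^2$, some coefficient forces a coarse dimension of at least $m^\delta N/m$, with $\delta>0$, whichever subdomains of size at most $m$ are used.
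\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the linear systems produced by the symmetric interior penalty discontinuous Galerkin (SIPG) method for $-\nabla\cdot(\alpha\nabla u)=f$, where the scalar coefficient $\alpha$ may take any positive value on each element. For $\alpha\equiv1$, the two-level overlapping Schwarz method has three properties at once. On a mesh of $N$ elements, the subdomains have a prescribed number $m$ of elements and bounded overlap multiplicity, the coarse space has dimension $O(N/m)$, and the condition number is bounded independently of $N$ and $m$, cf.\ \cite{DW,TW}. We ask whether a method with all three properties exists for every $\alpha$. The answer is yes in two dimensions and no in three.

Coarse spaces of the classical size are known to be robust under assumptions on the coefficient. Examples are quasi-monotonicity, which gives weighted Poincar\'e inequalities \cite{PS}, and conditions on the position of the inclusions relative to the subdomains, cf.\ \cite{GLS} and the recent work \cite{CHVH}.

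Such assumptions can be dropped if the coarse space is enriched with local eigenfunctions, cf.\ e.g.\ \cite{GE,Spi,GLR,HS}. For the SIPG method this was done by Eikeland, Marcinkowski and Rahman \cite{EMR}, with eigenvalue problems on thin patches along the interfaces; see \cite{BSSS,FLS} for later developments. These methods control the condition number by a threshold, and the number of coarse functions is then dictated by the coefficient. In the third experiment of \cite{EMR}, a fixed threshold selects $4$, $6$, $11$ and $23$ functions per interface on successive meshes. In one test of \cite{FLS} on a reservoir benchmark, about a quarter of all local modes are kept. With prescribed square subdomains, no choice of eigenvalue problem avoids such growth for all coefficients: thin channels can force order $\sqrt m$ coarse functions per subdomain, cf.\ Remark~\ref{rem:islands}.

The remaining freedom is in the subdomains. Partitions that use the matrix entries were proposed in \cite{VSS}. For weighted graph Laplacians, the aggregation methods of \cite{KM,NN} have bounds independent of the weights, but they aim at a fixed coarsening factor. We know of no published bound for arbitrary coefficients that is also uniform in the coarsening factor $m$.

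The present work proves such a bound in the plane (Theorem~\ref{thm:main}). The subdomains can be chosen so that the partition of unity coarse space, cf.\ \cite{Nic,Sar}, needs no enrichment. There is no logarithmic loss in the condition number, the overlap multiplicity or the coarse dimension. In three dimensions, a bounded condition number can instead require a coarse space that is larger by a power of $m$, for every choice of subdomains (Theorem~\ref{thm:3d}). The planar result is an existence theorem. Its constant is large, its subdomains may be disconnected, and we make no claim about the cost of computing them.

The proof replaces the Euclidean distance by a metric on the dual graph of the mesh. We first minimize a spectral functional over metrics whose balls contain few elements, and show that the minimizer leaves only $O(N/m)$ slow modes. We then enlarge the metric so that a Poincar\'e inequality holds on its balls, without creating further slow modes. Finally we cover the mesh by small sets in this metric and merge them into subdomains. Several tools come from elsewhere. Spreading metrics are due to \cite{ENRS}, and were used in \cite{KLPT} to bound eigenvalues from above, whereas we need a bound from below. The radial projection of a spectral embedding, and the use of its isotropy, come from \cite{LOT}. The second step uses Whitney type partitions of unity in the spirit of \cite{LN} and a pointwise gradient in the sense of \cite{Haj}. We also use the covering theorem for planar metrics \cite{FP,JL,Bon} and the theorem of Marcus, Spielman and Srivastava \cite{MSS}. The three-dimensional example rests on the known fact that low eigenfunctions on the hypercube cannot be localized, cf.\ \cite{Gross,LOT}.

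Section~\ref{sec:discrete} describes the discretization, and section~\ref{sec:asm} the preconditioner and the two theorems. These are proved in sections~\ref{sec:proof} and~\ref{sec:proof3d}.

We write $x\lesssim y$ if $x\le Cy$ with $C$ depending at most on the shape regularity of the mesh and on the penalty parameter, and $x\simeq y$ if also $y\lesssim x$. For a bilinear form we abbreviate $a(u,u)$ to $a(u)$. A quadratic form applied to a vector valued function means the sum over its components.

\section{Discrete problem}\label{sec:discrete}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron, with homogeneous Dirichlet conditions. Let $\Th$ be a conforming shape regular mesh of $N$ simplices, not necessarily quasi-uniform. The coefficient has a constant value $\alpha_\tau>0$ on each $\tau\in\Th$. We denote by $V^h$ the space of discontinuous piecewise linear functions, by $\Eh$ the set of element faces (edges if $d=2$), and by $h_e$ the diameter of $e\in\Eh$.

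On a face $e$ shared by $\tau_+$ and $\tau_-$, with outer normals $n_\pm$, put
\[
 [u]=u_+n_++u_-n_-,\qquad
 \{\alpha\nabla u\}=\frac{\alpha_+\alpha_-}{\alpha_++\alpha_-}(\nabla u_++\nabla u_-),\qquad
 S_e=\frac{2\alpha_+\alpha_-}{h_e(\alpha_++\alpha_-)} .
\]
On a boundary face of $\tau$, put $[u]=un$, $\{\alpha\nabla u\}=\alpha_\tau\nabla u$ and $S_e=\alpha_\tau/h_e$. As in \cite{Dry,CYZ,EMR}, the discrete problem is to find $u_h^*\in V^h$ with $a(u_h^*,v)=\int_\Omega fv\,dx$ for all $v\in V^h$, where
\[
 a(u,v)=\sum_{\tau\in\Th}\int_\tau\alpha\nabla u\cdot\nabla v\,dx
 +\sum_{e\in\Eh}\int_e\bigl(\gamma S_e[u]\cdot[v]-\{\alpha\nabla u\}\cdot[v]-\{\alpha\nabla v\}\cdot[u]\bigr)\,ds .
\]
We fix the penalty parameter $\gamma$ above a threshold depending only on shape regularity. Then, cf.\ \cite[Lemma 2.3]{CYZ},
\begin{equation}\label{eq:equiv}
 a(u)\simeq\hat a(u):=\sum_{\tau\in\Th}\alpha_\tau\|\nabla u\|_{L^2(\tau)}^2+\sum_{e\in\Eh}S_e\|[u]\|_{L^2(e)}^2 .
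\end{equation}
In both dimensions this follows from Young's inequality and the bound $S_e^{-1}|\{\alpha\nabla u\}|^2\le h_e\sum_{\tau\supset e}\alpha_\tau|\nabla u_{|\tau}|^2$.

Let $\mathcal G$ be the graph with vertex set $X=\Th\cup\{o\}$ and one edge for each $e\in\Eh$. An interior face joins its two elements, and a boundary face joins its element to the extra vertex $o$. This graph is connected, and $\mathcal G-o$ is planar if $d=2$. For an edge $e=xy$ and a function $v$ on $X$, put
\[
 w_e=|e|S_e,\qquad |\nabla_ev|=|v(x)-v(y)|,\qquad E(v)=\sum_{e\in\Eh}w_e|\nabla_ev|^2 .
\]
We identify the piecewise constant functions with $W=\{v\in\R^X:v(o)=0\}$. On $W$ we have $\hat a=E$.

\begin{lemma}\label{lem:mean}
Let $\bar u\in W$ be the elementwise mean of $u\in V^h$. Then $E(\bar u)\lesssim a(u)$, and
\[
 \hat a\bigl(\theta(u-\bar u)\bigr)\lesssim\sum_{\tau\in\Th}\theta(\tau)^2\alpha_\tau\|\nabla u\|_{L^2(\tau)}^2\qquad\forall\theta\in W .
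\]
\end{lemma}
\begin{proof}
For a face $e$ of $\tau$ we have $S_e\le2\alpha_\tau/h_e$. The trace and Poincar\'e inequalities give $\|(u-\bar u)_{|\tau}\|_{L^2(e)}^2\lesssim h_e\|\nabla u\|_{L^2(\tau)}^2$. This proves the displayed bound. The other follows from the case $\theta=1$ on $\Th$, the triangle inequality and \eqref{eq:equiv}.
\end{proof}

\section{Additive Schwarz method}\label{sec:asm}
A \emph{subdomain} is a nonempty set of elements, and its \emph{size} is the number of these elements. Let $\Omega_1,\dots,\Omega_n$ be subdomains that cover $\Th$. We say that they are \emph{three-colored} if they can be split into three families, each consisting of pairwise disjoint sets.

\subsection{Local spaces}
For $1\le i\le n$, the local space is
\[
 V_i=\{u\in V^h:\ u_{|\tau}=0\ \text{ for all }\tau\notin\Omega_i\}.
\]

\subsection{Coarse space}
A \emph{partition of unity} consists of nonnegative functions $\theta_i\in W\cap V_i$, $1\le i\le n$, with $\sum_i\theta_i=1$ on $\Th$. It defines the coarse space
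\begin{equation}\label{eq:V0}
 V_0=\operatorname{span}(\theta_1,\dots,\theta_n).
\end{equation}
Each subdomain thus carries one coarse function. If the subdomains are three-colored, at most three coarse functions are nonzero on any element.

\subsection{Preconditioned system}
Let $T_i$ be the $a$-orthogonal projection of $V^h$ onto $V_i$, and let $T=\sum_{i=0}^nT_i$. The preconditioned system is $Tu_h^*=\sum_iT_iu_h^*$, whose right hand side is computable from $f$. We write $\kappa(T)=\lambda_{\max}(T)/\lambda_{\min}(T)$. These definitions make sense for any subspace $V_0\subset V^h$, and so does the standard identity, cf.\ \cite[Chapter 2]{TW},
\begin{equation}\label{eq:identity}
 a(T^{-1}u,u)=\min\Bigl\{\sum_{i=0}^na(u_i):\ u=\sum_{i=0}^nu_i,\ u_i\in V_i\Bigr\}.
\end{equation}

\subsection{Condition number}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d=2$. For every positive elementwise constant coefficient $\alpha$ and every integer $2\le m\le N$, there exist a three-colored cover of $\Th$ by $n\le126\,N/m$ subdomains of size at most $m$, and a partition of unity, such that with the coarse space \eqref{eq:V0}
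\[
 a(u,u)\lesssim a(Tu,u)\lesssim a(u,u)\qquad\forall u\in V^h .
\]
The constants depend only on the shape regularity of $\Th$ and on $\gamma$.
\end{theorem}

The next theorem shows that the restriction to $d=2$ is necessary, even if arbitrary overlap and globally supported coarse functions are allowed. By a uniform mesh of $(0,1)^3$ we mean a grid of cubes of side $h$, each cut into six tetrahedra around the diagonal of direction $(1,1,1)$.

\begin{theorem}\label{thm:3d}
There is a constant $C_*$, depending only on $\gamma$, with the following property. Let $\kappa\ge1$ and $\delta=\exp(-C_*\kappa)$, and let $m$ satisfy $m^\delta\ge C_*$. On every uniform mesh of $(0,1)^3$ with $N\ge m^2$ there is a coefficient with values in $\{N^{-4},1,N^4\}$ such that, for every cover by subdomains of size at most $m$ and every subspace $V_0\subset V^h$,
\[
 \kappa(T)\le\kappa\qquad\text{implies}\qquad\dim V_0\ge m^\delta\,\frac Nm .
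\]
\end{theorem}

In particular, take $\kappa=(\ln\ln m)/(2C_*)$ with $m$ large. In three dimensions, methods with $\dim V_0<\exp(\sqrt{\ln m})\,N/m$ then have a worst-case condition number of at least $(\ln\ln m)/(2C_*)$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
By \eqref{eq:identity}, the main task is to find a stable decomposition. This is done in Lemma~\ref{lem:stable}, using the weighted Poincar\'e inequality of Lemma~\ref{lem:poincare}. Until Lemma~\ref{lem:stable} we work only on the graph $\mathcal G$, and all constants are absolute unless a dependence is indicated.

Edge lengths $\ell=(\ell_e)$, $\ell_e\ge0$, define a shortest path pseudometric $d_\ell$ on $X$. They also define
\[
 \mu_\ell(x)=\sum_{e\ni x}w_e\min(\ell_e,1)^2,\qquad
 b_\ell(v)=\sum_{x\in X}\mu_\ell(x)v(x)^2,\qquad
 H_\ell(v)=\sum_{e=xy}w_e\ell_e^2\min\bigl(v(x)^2,v(y)^2\bigr).
\]
The last two quantities measure the cost of multiplying $v$ by a cutoff function that is Lipschitz for $d_\ell$. Since $v(x)^2+v(y)^2\le3\min(v(x)^2,v(y)^2)+2|\nabla_ev|^2$, we have
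\begin{equation}\label{eq:bH}
 b_\ell(v)\le3H_\ell(v)+2E(v).
\end{equation}
We shall often use that, for $0\le\theta\le1$ and either endpoint $x$ of $e$,
\begin{equation}\label{eq:product}
 |\nabla_e(\theta v)|\le|\nabla_ev|+|\nabla_e\theta|\,|v(x)| .
\end{equation}

We begin with three tools. The first is the only place where planarity is used.

\begin{lemma}\label{lem:pu}
There is a constant $A\ge1$ such that, for all positive lengths $\ell$ and all $r>0$, there are functions $\vartheta_Q\ge0$ on $X$ with $\sum_Q\vartheta_Q=1$ and the following properties. Their supports $Q$, called patches, have $d_\ell$-diameter at most $r$. The patches have three colors, and patches of the same color are disjoint. Every sum of functions $\vartheta_Q$ of one color is $(A/r)$-Lipschitz for $d_\ell$.
\end{lemma}
\begin{proof}
We use the following theorem \cite[Corollary 1.10]{Bon}, see also \cite{FP,JL}. There is a constant $C_0$ such that, for every $s>0$, the vertices of any finite planar graph with positive edge lengths can be covered by three families of sets of diameter at most $C_0s$, where distinct sets of one family are at distance greater than $s$.

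Apply this to the components of $\mathcal G-o$, and remove the ball $B=\{x:d_\ell(x,o)\le s\}$ from all the sets. A path of length at most $s$ between vertices outside $B$ avoids $o$. Hence the separation property also holds for $d_\ell$. Now unite $B$ with all sets of the first family within distance $s$ of $B$. We obtain a cover of $X$ by three families with the same separation property and with diameters at most $(2C_0+4)s$.

For each nonempty set $U$ of this cover, put $\psi_U=(1-2d_\ell(\cdot,U)/s)_+$. Within one family these functions have disjoint supports, and any sum of them is $(2/s)$-Lipschitz and at most one. The total $\Psi=\sum_U\psi_U$ is $(6/s)$-Lipschitz and at least one. The functions $\psi_U/\Psi$ therefore have the stated properties with $r=(2C_0+5)s$ and $A=8(2C_0+5)$.
\end{proof}

Note that a vertex lies in at most three patches, and an edge meets at most six.

\begin{lemma}\label{lem:minimax}
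Let $\mathcal Q$ be a family of quadratic forms on a finite dimensional Euclidean space, and let $c>0$. Suppose that for every finite list of vectors $f_j$, not all zero, some $q\in\mathcal Q$ satisfies $\sum_jq(f_j)\le c\sum_j\|f_j\|^2$. Then some finite convex combination $\bar q$ of members of $\mathcal Q$ satisfies $\bar q(f)\le2c\|f\|^2$ for all $f$.
\end{lemma}
\begin{proof}
Identify forms with symmetric matrices. Every positive semidefinite $Y$ of trace one has the form $\sum_jf_jf_j^T$, so $\tr(Yq)<2c$ for some $q\in\mathcal Q$. By compactness, finitely many $q$ suffice for all such $Y$. Apply the minimax theorem to $\tr(Y\bar q)$, with $\bar q$ in their convex hull.
\end{proof}

\begin{lemma}\label{lem:mss}
Let $\xi_j$ be finitely many independent random vectors in a finite dimensional Euclidean space, each with finitely many values. If $\sum_j\mathbb E\,\xi_j\xi_j^T\preceq I$ and $\mathbb E\|\xi_j\|^2\le1$ for all $j$, then $\sum_j\xi_j\xi_j^T\preceq4I$ with positive probability.
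\end{lemma}
\begin{proof}
If the expectations sum to $I$, this is \cite[Theorem 1.4]{MSS} with $\epsilon=1$. Otherwise, add deterministic vectors of norm at most one from the spectral decomposition of the difference.
\end{proof}

The next lemma finds a metric whose balls are small and whose cutoff cost is dominated by the energy, apart from $O(N/m)$ modes.

\begin{lemma}\label{lem:metric}
There are lengths $0<\ell^0_e\le1$, equal to one on the edges at $o$, and a subspace $W_1\subset W$ of codimension $k\le10N/m$ in $\R^X$, such that
\begin{enumerate}
\item[(i)] every set of $d_{\ell^0}$-diameter at most $1/2$ has at most $m$ vertices;
\item[(ii)] $b_{\ell^0}(v)\le1202\,E(v)$ for all $v\in W_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call lengths $0\le\ell_e\le1$ \emph{admissible} if
\begin{equation}\label{eq:spread}
 \sum_{y\in X}\bigl(1-d_\ell(x,y)\bigr)_+\le\frac m2\qquad\forall x\in X .
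\end{equation}
Admissible lengths satisfy (i), and $\ell\equiv1$ is admissible. We use the variables $\sigma_e=\ell_e^2$. Each distance is a minimum of sums of square roots, and so is concave in $\sigma$. The admissible $\sigma$ therefore form a compact convex set.

Define the operator $B_\ell$ on $W$ by $E(B_\ell u,v)=b_\ell(u,v)$. It is self-adjoint for $E$ and linear in $\sigma$. Let $\chi$ be the continuous function that is zero on $(-\infty,600]$, one on $[1200,\infty)$ and affine in between. Put $\varphi(\lambda)=\int_0^\lambda\chi(s)s^{-1}ds$, and let $\ell$ minimize $\tr\varphi(B_\ell)$ among admissible lengths. Since $\varphi$ is continuously differentiable, the first order condition gives
\begin{equation}\label{eq:first}
 \tr\bigl(\varphi'(B_\ell)B_\ell\bigr)\le\tr\bigl(\varphi'(B_\ell)B_{\ell'}\bigr)\qquad\text{for all admissible }\ell' .
\end{equation}
Let $\lambda_j$ be the eigenvalues of $B_\ell$ above $600$, with $b_\ell$-orthonormal eigenfunctions $f_j$, so that $E(f_j)=1/\lambda_j$. We shall bound $t=\sum_j\chi(\lambda_j)$, and may assume $t>0$. Let $F$ be the vector valued function with components $\chi(\lambda_j)^{1/2}f_j$. Then
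\begin{equation}\label{eq:F}
 t\le b_{\ell'}(F),\qquad E(F)\le\frac t{600},\qquad\sum_{x\in X}\mu_\ell(x)F(x)F(x)^T\preceq I .
\end{equation}
The first inequality is \eqref{eq:first} evaluated in an eigenbasis of $B_\ell$. The matrix in the third is $\operatorname{diag}(\chi(\lambda_j))$.

We now build a competitor $\ell'$ from $F$. Let $\hat F=F/|F|$, with $\hat F=0$ where $F=0$, and let $\hat d(x,y)=|\hat F(x)-\hat F(y)|$. Call $x$ \emph{crowded} if more than $m/2$ vertices $y$ satisfy $\hat d(x,y)<1/6$. Let $Z$ be a maximal set of crowded vertices with mutual $\hat d$-distances at least $1/3$. The open balls of radius $1/6$ around them are disjoint, so $|Z|\le2(N+1)/m\le3N/m$. Put
\[
 U=\{y:\hat d(y,z)<1/2\text{ for some }z\in Z\},\qquad
 \ell'_e=\max\bigl\{\min(1,6\hat d(x,y)),\ \ell_e\mathbf 1_U(x)\mathbf 1_U(y)\bigr\}\quad(e=xy).
\]

These lengths are admissible. Indeed, every vertex $y$ on a path from $x$ of $\ell'$-length less than one has $\hat d(x,y)<1/6$. If $x$ is not crowded, this gives \eqref{eq:spread} for $\ell'$ at $x$. If $x$ is crowded, then $\hat d(x,z)<1/3$ for some $z\in Z$. Every such path then stays in $U$, where $\ell'\ge\ell$. Thus $(1-d_{\ell'}(x,y))_+\le(1-d_\ell(x,y))_+$ for all $y$, and \eqref{eq:spread} is inherited from $\ell$.

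Next we estimate $b_{\ell'}(F)$. The triangle inequality gives $\hat d(x,y)\max(|F(x)|,|F(y)|)\le2|F(x)-F(y)|$. Hence
\[
 b_{\ell'}(F)\le288\,E(F)+\sum_{x\in U}\mu_\ell(x)|F(x)|^2 .
\]
Let $\Pi$ be the orthogonal projection onto the span of the vectors $\hat F(z)$, $z\in Z$. For $x\in U$, the vector $\hat F(x)$ is within $1/2$ of this span, so $|\Pi F(x)|^2\ge\frac34|F(x)|^2$. By the third inequality in \eqref{eq:F}, the sum over $U$ is at most $\frac43\tr\Pi\le\frac43|Z|$. The other two inequalities now give $t\le0.48\,t+\frac43|Z|$. Therefore $t\le3|Z|\le9N/m$.

Thus at most $9N/m$ eigenvalues of $B_\ell$ exceed $1200$. Let $W_1$ be the span of the remaining eigenfunctions. Its codimension in $\R^X$ is at most $9N/m+1\le10N/m$. Finally, put $\ell^0_e=1$ on the edges at $o$ and $\ell^0_e=\max(\ell_e,\varepsilon)$ on the others. This preserves (i). For small $\varepsilon>0$ it increases $b_\ell(v)$ by at most $2E(v)$ for all $v\in W$, which gives (ii).
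\end{proof}

The balls of this metric need not satisfy a Poincar\'e inequality, since a ball may meet many weakly coupled channels. The following lemma enlarges the metric to remove this defect. It is essential that the constant in \eqref{eq:hardy} does not depend on $R$.

For positive lengths $\ell$ and a nonempty set $S\subset X$, let $v_S$ be the $\mu_\ell$-weighted mean of $v$ on $S$. Put
\[
 b_S(v)=\sum_{x\in S}\mu_\ell(x)v(x)^2,\qquad\Var_S(v)=b_S(v-v_S)=\min_{c\in\R}b_S(v-c).
\]

\begin{lemma}\label{lem:refine}
For every $R\ge1$ there are lengths $\ell\ge\ell^0$ such that, for all $v\in\R^X$,
\begin{equation}\label{eq:hardy}
 H_\ell(v)\le7\bigl(E(v)+b_{\ell^0}(v)\bigr),
\end{equation}
and
\begin{equation}\label{eq:local}
 \sum_{S\in\mathcal S}\Var_S(v)\le C(R)\,E(v)
\end{equation}
for every family $\mathcal S$ of sets of $d_\ell$-diameter at most $R$ that covers no vertex more than three times. The constant $C(R)$ depends only on $R$.
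\end{lemma}
\begin{proof}
Write $E^+=E+b_{\ell^0}$, which is positive definite on $\R^X$, and put $r=12AR$. A \emph{choice} $t$ consists of positive lengths $\ell^t$, an endpoint $x_e$ of each edge $e$, functions $\vartheta_Q$ given by Lemma~\ref{lem:pu} for $\ell^t$ and $r$, and a vertex $z_Q$ in each patch $Q$. For a choice $t$ define
\[
 h_t(v)=\sum_ew_e(\ell^t_e)^2v(x_e)^2,\qquad
 \Gamma_tv(x)=\bigl(\vartheta_Q(x)(v(x)-v(z_Q))\bigr)_Q .
\]
For each $x$, some $Q$ has $\vartheta_Q(x)\ge1/3$. If $d_{\ell^t}(x,y)\le2R$, then also $\vartheta_Q(y)\ge1/6$. Comparing $v(x)$ and $v(y)$ with $v(z_Q)$, we get
\begin{equation}\label{eq:pointwise}
 |v(x)-v(y)|\le6\bigl(|\Gamma_tv(x)|+|\Gamma_tv(y)|\bigr)\qquad\text{if }d_{\ell^t}(x,y)\le2R .
\end{equation}

We claim that for any vector valued functions $F,G$ on $X$ with $\Lambda:=E(F)+E^+(G)>0$, there is a choice $t$ with
\begin{equation}\label{eq:claim}
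 h_t(G)\le2\Lambda,\qquad E^+(\Gamma_tF)\le c_R\Lambda,\qquad\text{where }c_R=194\,\ee^{2r}.
\end{equation}
Take $D=|G|+\varepsilon$, with $\varepsilon>0$ so small that $b_{\ell^0}(D)\le2\Lambda$. Take positive numbers $\rho_e\ge\max(|\nabla_eF|,|\nabla_eG|)$ with $\sum_ew_e\rho_e^2\le2\Lambda$. Let $x_e$ be an endpoint of $e$ at which $D$ is smallest, and put $\ell^t_e=\rho_e/D(x_e)$. Complete the choice arbitrarily. The first inequality in \eqref{eq:claim} is immediate.

For the second, follow a path with edges $e_1,e_2,\dots$ from a vertex $x$, and let $s_j=\rho_{e_1}+\dots+\rho_{e_j}$. Since $|\nabla_eD|\le\rho_e$, we have $\rho_{e_j}\le\ell^t_{e_j}(D(x)+s_{j-1})$. That is,
\[
 D(x)+s_j\le(1+\ell^t_{e_j})\bigl(D(x)+s_{j-1}\bigr).
\]
Patches have diameter at most $r$, so it follows that
\[
 |F(x)-F(z_Q)|\le\ee^rD(x)\qquad\forall x\in Q .
\]
In particular, $b_{\ell^0}(\Gamma_tF)\le\ee^{2r}b_{\ell^0}(D)\le2\ee^{2r}\Lambda$. If $Q$ contains either endpoint of $e$, the same estimate gives $|F(x_e)-F(z_Q)|\le\ee^r(D(x_e)+2\rho_e)$. Moreover, $|\nabla_e\vartheta_Q|\le\min(1,\ell^t_e)$. By \eqref{eq:product},
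\[
 \bigl|\nabla_e\bigl(\vartheta_Q(F-F(z_Q))\bigr)\bigr|\le\rho_e+3\ee^r\rho_e\le4\ee^r\rho_e .
\]
At most six patches meet $e$, so $E(\Gamma_tF)\le192\,\ee^{2r}\Lambda$. This proves \eqref{eq:claim}.

Apply Lemma~\ref{lem:minimax} with $c=3$ to the forms $(f,g)\mapsto c_R^{-1}E^+(\Gamma_tf)+h_t(g)$ on $W\times\R^X$, with squared norm $E(f)+E^+(g)$. We obtain probabilities $p_t$ on finitely many choices such that
\begin{equation}\label{eq:average}
 \sum_tp_th_t(v)\le6E^+(v),\qquad\sum_tp_tE^+(\Gamma_tv)\le6c_RE(v)\qquad\forall v\in\R^X .
\end{equation}
The second inequality extends from $W$ to $\R^X$ because neither side changes when a constant is added to $v$. Define
\[
 \ell_e^2=(\ell^0_e)^2+\sum_tp_t(\ell^t_e)^2 .
\]
Then $H_\ell\le b_{\ell^0}+\sum_tp_th_t\le7E^+$, which is \eqref{eq:hardy}. By \eqref{eq:bH} we also have
\begin{equation}\label{eq:bE}
 b_\ell\le23E^+ .
\end{equation}

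To prove \eqref{eq:local}, fix $v$ and put $\zeta(x)=\bigl(\sum_tp_t|\Gamma_tv(x)|^2\bigr)^{1/2}$. By the reverse triangle inequality and \eqref{eq:average}, $E^+(\zeta)\le6c_RE(v)$. Applying \eqref{eq:bE} to the function $\zeta$, we get $b_\ell(\zeta)\le138\,c_RE(v)$.

Suppose that $d_\ell(x,y)\le R$. Since $\sum_tp_t\ell^t_e\le\ell_e$, we have $\sum_tp_td_{\ell^t}(x,y)\le R$. So the choices to which \eqref{eq:pointwise} applies have total probability at least $1/2$. Squaring \eqref{eq:pointwise} and averaging over them gives
\[
 |v(x)-v(y)|^2\le144\bigl(\zeta(x)^2+\zeta(y)^2\bigr).
\]
For $S\in\mathcal S$ we conclude that
\[
 \Var_S(v)=\frac1{2\mu_\ell(S)}\sum_{x,y\in S}\mu_\ell(x)\mu_\ell(y)|v(x)-v(y)|^2\le144\,b_S(\zeta).
\]
The sum over $S$ is at most $432\,b_\ell(\zeta)$, and \eqref{eq:local} follows.
\end{proof}

We now fix the absolute constants $K=23\cdot1203$ and $R=A\sqrt{1008K}$, and take $\ell$ from Lemma~\ref{lem:refine}. We write $\mu=\mu_\ell$ and $b=b_\ell$. Then $b_{\ell^0}\le b$, and Lemma~\ref{lem:metric} and \eqref{eq:bE} give
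\begin{equation}\label{eq:gap}
 b(v)\le KE(v)\qquad\forall v\in W_1 .
\end{equation}
The next lemma shows that the slow modes are controlled by their values on $O(k)$ sets of bounded diameter.

\begin{lemma}\label{lem:cores}
There is a nonempty family $\mathcal P$ of at most $3k$ subsets of $X$ such that, for all $v\in\R^X$,
\[
 \sum_{P\in\mathcal P}\Var_P(v)\lesssim E(v),\qquad b(v)\lesssim E(v)+\sum_{P\in\mathcal P}b_P(v).
\]
\end{lemma}
\begin{proof}
Take functions $\vartheta_P$ from Lemma~\ref{lem:pu} for $\ell$ and $r=R$. Let $\mathcal P$ consist of the patches $P$ that support a function $g_P$ with $b(g_P)>2KE(g_P)$. The first inequality is \eqref{eq:local}.

Functions $g_P$ of one color have disjoint supports, and an edge meets at most two of these. Hence every nonzero combination $g=\sum c_Pg_P$ of them satisfies
\[
 KE(g)\le2K\sum c_P^2E(g_P)<\sum c_P^2\,b(g_P)=b(g).
\]
By \eqref{eq:gap}, their span meets $W_1$ only in zero. So each color contributes at most $k$ patches to $\mathcal P$.

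Using \eqref{eq:product} at the endpoint where $|v|$ is smaller, and then \eqref{eq:hardy}, we get for the sum over all patches
\[
 \sum_PE(\vartheta_Pv)\le12E(v)+12(A/R)^2H_\ell(v)\le12E(v)+84(A/R)^2\bigl(E(v)+b(v)\bigr).
\]
Since $\sum_P\vartheta_P^2\ge1/3$, we also have
\[
 b(v)\le3\sum_Pb(\vartheta_Pv)\le3\sum_{P\in\mathcal P}b_P(v)+6K\sum_{P\notin\mathcal P}E(\vartheta_Pv).
\]
After inserting the previous bound, the coefficient of $b(v)$ on the right is $504K(A/R)^2=1/2$. Absorbing this term gives the second inequality. Taking $v=1$ shows that $\mathcal P$ is nonempty.
\end{proof}

We can now construct the subdomains. Patches of diameter $1/2$ have the right size, but there may be far more than $N/m$ of them. We merge them in a way that preserves the Poincar\'e inequality.

\begin{lemma}\label{lem:poincare}
There are a three-colored cover of $\Th$ by $n\le126N/m$ subdomains $\Omega_i$ of size at most $m$, and a partition of unity $\theta_i$, such that
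\begin{equation}\label{eq:final}
 |\nabla_e\theta_i|\le2A\min(\ell_e,1)\quad\text{for all }e\text{ and }i,\qquad\sum_{i=1}^n\Var_{\Omega_i}(v)\lesssim E(v)\quad\forall v\in W .
\end{equation}
\end{lemma}
\begin{proof}
Take functions $\vartheta_Q$ from Lemma~\ref{lem:pu} for $\ell$ and $r=1/2$. Since $\ell\ge\ell^0$, each patch has at most $m$ vertices, and a patch containing $o$ equals $\{o\}$. We discard such patches. The remaining functions belong to $W$ and sum to one on $\Th$. For a map $\pi$ from the remaining patches to $\mathcal P$, put
\[
 q_\pi(v)=\sum_Q\mu(Q)\,(v_Q-v_{\pi(Q)})^2 .
\]

Let $F$ be vector valued, and put $D(x)=\min_{P\in\mathcal P}|F(x)-F_P|$. Then $E(D)\le E(F)$, and $b_P(D)\le\Var_P(F)$ for $P\in\mathcal P$. Lemma~\ref{lem:cores} gives $b(D)\lesssim E(F)$. Choose $\pi(Q)$ to minimize $|F_Q-F_P|$ over $P\in\mathcal P$. Then $|F_Q-F_{\pi(Q)}|\le|F_Q-F(x)|+D(x)$ for every $x$. By \eqref{eq:local},
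\[
 q_\pi(F)\le2\sum_Q\Var_Q(F)+6\,b(D)\lesssim E(F).
\]
Lemma~\ref{lem:minimax} now yields a random map $\pi$ and an absolute constant $c$ with $\mathbb E\,q_\pi\le cE$ on $W$. This expectation depends only on the distributions of the individual values $\pi(Q)$. We may therefore take these values to be independent.

Let $L$ be the $E$-orthogonal complement of $W_1$ in $W$, so that $\dim L\le k$. Give $L$ the inner product $cE(\cdot,\cdot)$. Let $\xi_Q\in L$ represent the functional $f\mapsto\mu(Q)^{1/2}(f_Q-f_{\pi(Q)})$. Then $\sum_Q\mathbb E\,\xi_Q\xi_Q^T\preceq I$. Taking traces, we see that at most $k$ patches have $\mathbb E\|\xi_Q\|^2>1$. We call these patches exceptional. Lemma~\ref{lem:mss}, applied to the others, gives a fixed map $\pi$ with
\begin{equation}\label{eq:rounded}
 \sum_{Q\text{ not exceptional}}\mu(Q)\,(f_Q-f_{\pi(Q)})^2\le4cE(f)\qquad\forall f\in L .
\end{equation}

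Put each exceptional patch in a class of its own. Put two other patches in the same class if they have the same color and the same image under $\pi$. There are at most $10k$ classes. Within each class, keep uniting two sets as long as their union has size at most $m$. The resulting sets are the subdomains $\Omega_i$, and $\theta_i$ is the sum of the functions $\vartheta_Q$ of the patches that form $\Omega_i$. Each class contains at most one subdomain of size at most $m/2$, and all sizes add up to at most $3N$. Hence $n\le10k+6N/m\le126N/m$. The subdomains inherit the three colors. The first bound in \eqref{eq:final} follows from Lemma~\ref{lem:pu} and $0\le\theta_i\le1$.

For the second, write $v=f+g$ with $f\in L$ and $g\in W_1$, so that $E(v)=E(f)+E(g)$. By \eqref{eq:gap}, $\sum_i\Var_{\Omega_i}(g)\le3b(g)\le3KE(g)$. Summing over the disjoint patches that form $\Omega_i$, we have
\[
 \Var_{\Omega_i}(f)=\sum_Q\Var_Q(f)+\min_{s\in\R}\sum_Q\mu(Q)(f_Q-s)^2 .
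\]
The minimum is zero if $\Omega_i$ is an exceptional patch. Otherwise take $s=f_{\pi(Q)}$, which is the same for all these $Q$. Then \eqref{eq:local} and \eqref{eq:rounded} give $\sum_i\Var_{\Omega_i}(f)\lesssim E(f)$. The triangle inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:stable}
With the subdomains and the partition of unity of Lemma~\ref{lem:poincare}, every $u\in V^h$ can be written as $u=\sum_{i=0}^nu_i$ with $u_i\in V_i$ and $\sum_{i=0}^na(u_i)\lesssim a(u)$.
\end{lemma}
\begin{proof}
Let $v=\bar u$, and put
\[
 u_0=\sum_{i=1}^nv_{\Omega_i}\theta_i,\qquad u_i=\theta_i(v-v_{\Omega_i})+\theta_i(u-\bar u)\quad(1\le i\le n).
\]
The $\theta_i$ are piecewise constant, so these functions lie in the required spaces. Their sum is $u$. On each edge that meets $\Omega_i$, use \eqref{eq:product} at an endpoint in $\Omega_i$. By \eqref{eq:final} and the definition of $\mu$,
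\[
 \sum_{i=1}^nE\bigl(\theta_i(v-v_{\Omega_i})\bigr)\le12E(v)+8A^2\sum_{i=1}^n\Var_{\Omega_i}(v)\lesssim E(v).
\]
Together with Lemma~\ref{lem:mean}, \eqref{eq:equiv} and $\sum_i\theta_i^2\le1$, this gives $\sum_{i\ge1}a(u_i)\lesssim a(u)$. Each element or face term of $\hat a$ involves at most six subdomains. Therefore
\begin{equation}\label{eq:color}
 \hat a\Bigl(\sum_{i=1}^nz_i\Bigr)\le6\sum_{i=1}^n\hat a(z_i)\qquad\forall z_i\in V_i .
\end{equation}
It follows that $u_0=u-\sum_{i\ge1}u_i$ also satisfies $a(u_0)\lesssim a(u)$.
\end{proof}

Lemma~\ref{lem:stable} and \eqref{eq:identity} give $\lambda_{\min}(T)\gtrsim1$. By \eqref{eq:color} and \eqref{eq:equiv}, every decomposition of $u$ satisfies $a(u)\lesssim\sum_{i=0}^na(u_i)$, so $\lambda_{\max}(T)\lesssim1$. This proves Theorem~\ref{thm:main}.\qed

\begin{remark}
Lemmas~\ref{lem:pu}--\ref{lem:poincare} hold for any connected graph with positive weights that becomes planar when the vertex $o$ is deleted. The theorem therefore carries over to any discretization whose energy is uniformly equivalent to such a form $E$. Conforming $P_1$ elements on shape regular planar meshes are an example. There the interior nodes take the place of the elements, and the boundary nodes are merged into $o$.
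\end{remark}

\section{Proof of Theorem~\ref{thm:3d}}\label{sec:proof3d}
We build a medium in which large conductors are coupled like the vertices of a hypercube. Let $1\le j\le D$ be integers, to be chosen at the end, and let $q=2^D$. We identify $\{1,\dots,q\}$ with the vertices of the hypercube $\{0,1\}^D$.

We call the cubes of the grid \emph{cells}. A \emph{block} consists of $(2q+1)^3$ cells, indexed by $\{1,\dots,2q+1\}^3$. For $1\le p\le q$, the \emph{conductor} $p$ of the block is the union of a plate, a rod and a cell that joins them:
\[
 \{(2p,y,z):2\le y\le2q,\ 4\le z\le2q\}\ \cup\ \{(x,2p,2):2\le x\le2q\}\ \cup\ \{(2p,2p,3)\}.
\]
Each conductor is connected through faces and has at least $q^2$ elements. No conductor shares a face with another one or with the boundary of the block. For each hypercube edge $pp'$ with $p<p'$, we call the cell $(2p,2p',3)$ a \emph{contact}. It shares one face with the plate of $p$, one with the rod of $p'$, and none with any other conductor or contact.

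Assume that $6(2q+1)^3\le N$. We can then place $J\gtrsim N/q^3$ disjoint blocks in $\Omega$. Let $\alpha=N^4$ on the conductors, $\alpha=1$ on the contacts, and $\alpha=N^{-4}$ elsewhere. On interior faces we have $w_e\simeq h\min(\alpha_+,\alpha_-)$.

For a function $g$ on the set of all conductors, let $\|g\|$ be its Euclidean norm. Let $\mathcal D(g)$ be the sum of $(g(p)-g(p'))^2$ over all contacts. We use two facts about the hypercube. First, the Walsh functions of degree $j$ in the individual blocks span a space $\mathcal L$ with
\begin{equation}\label{eq:walsh}
 \dim\mathcal L=J\binom Dj,\qquad\mathcal D(f)=2j\|f\|^2\quad\forall f\in\mathcal L .
\end{equation}
Second, on one block the logarithmic Sobolev inequality of Gross \cite{Gross} reads $\sum_pg(p)^2\ln\bigl(q\,g(p)^2/\|g\|^2\bigr)\le\mathcal D(g)$. By Jensen's inequality and summation over the blocks,
\begin{equation}\label{eq:FK}
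 \|g\|^2\ln(q/s)\le\mathcal D(g)\qquad\text{if $g$ has at most $s$ nonzero values.}
\end{equation}

\begin{lemma}\label{lem:lower}
There is a constant $C_1\ge1$, depending only on $\gamma$, with the following property. If all subdomains have size at most $m$ and $\dim V_0<J\binom Dj$, then $\ln(q^3/m)\le C_1\,j\,\kappa(T)$.
\end{lemma}
\begin{proof}
Put $t=\ln(q^3/m)$. We may assume $t>0$, and we have $t\le N$. Let $\nu$ be the largest number of subdomains that share an element. Then $n\le\nu N$. Testing $T$ with a function supported on such an element gives $\lambda_{\max}(T)\ge\nu$.

For $u\in V^h$, let $\mathcal Ru(p)$ be the value of $\bar u$ on one fixed element of the conductor $p$. Sum along a path inside $p$ and use Lemma~\ref{lem:mean}. For every element $\tau$ of $p$, this gives
\begin{equation}\label{eq:osc}
 |\bar u(\tau)-\mathcal Ru(p)|^2\lesssim N^{-3}h^{-1}a(u).
\end{equation}
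Each contact joins its two conductors by a path in $\mathcal G$ with at most seven edges, all of weight $w_e\gtrsim h$. These paths are edge-disjoint, and there are at most $N$ of them. Hence $\mathcal D(\mathcal Ru)\lesssim h^{-1}a(u)$.

Let $I_i$ be the set of conductors contained in $\Omega_i$. Then $|I_i|\le m/q^2$, and no conductor belongs to more than $\nu$ of these sets. For $u_i\in V_i$, $i\ge1$, write $\mathcal Ru_i=g_i+r_i$, where $g_i$ is supported in $I_i$ and $r_i$ outside $I_i$. Every conductor outside $I_i$ has an element on which $u_i$ vanishes. So \eqref{eq:osc} gives the first of the two bounds
\begin{equation}\label{eq:gr}
 \|r_i\|^2\lesssim N^{-2}h^{-1}a(u_i),\qquad\|g_i\|^2\lesssim t^{-1}h^{-1}a(u_i).
\end{equation}
The second follows from \eqref{eq:FK}, because $\mathcal D(g_i)\le2\mathcal D(\mathcal Ru_i)+4D\|r_i\|^2\lesssim h^{-1}a(u_i)$.

By the assumption on $\dim V_0$, some $f\in\mathcal L$ with $\|f\|=1$ is orthogonal to $\mathcal RV_0$. In each block, let $u$ equal $f(p)$ on the conductor $p$ and on the contacts $(2p,2p',3)$. Let $u=0$ elsewhere. Then $\mathcal Ru=f$, and \eqref{eq:walsh} gives $a(u)\lesssim h(\mathcal D(f)+N^{-3})\lesssim hj$. By \eqref{eq:identity} there is a decomposition $u=\sum_{i=0}^nu_i$ with
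\[
 \sum_{i=0}^na(u_i)\le\frac{a(u)}{\lambda_{\min}(T)}\lesssim\frac{hj\,\kappa(T)}\nu .
\]
Since $f\perp\mathcal Ru_0$, the Cauchy--Schwarz inequality and \eqref{eq:gr} give
\[
 1=\sum_{i=1}^n\langle f,g_i+r_i\rangle
 \le\Bigl(\nu\sum_i\|g_i\|^2\Bigr)^{1/2}+\Bigl(\nu N\sum_i\|r_i\|^2\Bigr)^{1/2}
 \lesssim\Bigl(\frac{j\kappa(T)}t\Bigr)^{1/2}+\Bigl(\frac{j\kappa(T)}N\Bigr)^{1/2}.
\]
As $t\le N$, the lemma follows.
\end{proof}

It remains to choose the parameters. Let $C_*\ge\max(2C_1+4,\,1296^2)$, and put
\[
 \beta=2C_1\kappa,\qquad j=\lfloor\delta\ln m\rfloor\ge1 .
\]
Let $D$ be the least integer for which $q^3\ge m\,\ee^{\beta j}$. Then $D\ge\frac13\ln m$, so $D/j\ge1/(3\delta)\ge\ee^{\beta+2}$. Also $\beta\delta\le\beta\ee^{-\beta}\le1/2$, so $q^3\le8m\,\ee^{\beta j}\le8m^{3/2}$. Thus
\[
 6(2q+1)^3\le1296\,m^{3/2}\le m^2\le N,
\]
and the blocks fit in $\Omega$. The coefficient depends only on $\kappa$, $m$ and the mesh.

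If $\kappa(T)\le\kappa$, then $\ln(q^3/m)\ge\beta j>C_1j\,\kappa(T)$. Lemma~\ref{lem:lower} therefore gives
\[
 \dim V_0\ge J\binom Dj\ge J\Bigl(\frac Dj\Bigr)^j\gtrsim\frac N{m\,\ee^{\beta j}}\,\ee^{(\beta+2)j}\gtrsim m^{2\delta}\,\frac Nm .
\]
The hidden constant does not depend on $C_*$. Since $m^\delta\ge C_*$, one factor $m^\delta$ absorbs it when $C_*$ is large enough. This proves Theorem~\ref{thm:3d}.\qed

\begin{remark}\label{rem:islands}
A simpler form of the argument recovers the familiar count of channels in the plane, cf.\ \cite{GE,GLR}. Let $\alpha=\eta^{-1}$ on $s$ sets of elements and $\alpha=1$ elsewhere. Assume that each set is connected through edges, that it shares no edge with another set or with $\partial\Omega$, and that no subdomain contains it. Define $\mathcal R$ as above. Then $\|\mathcal Ru_i\|^2\le C\eta\,a(u_i)$ for $u_i\in V_i$, $i\ge1$, where $C$ depends only on the mesh and on $\gamma$. If $\dim V_0<s$, take a unit vector $f\perp\mathcal RV_0$. The function equal to $f$ on the $s$ sets and to zero elsewhere has energy bounded uniformly in $\eta$. The last step of Lemma~\ref{lem:lower} then gives $\kappa(T)\ge c/\eta$, with $c>0$ independent of $\eta$. So a bound uniform in $\eta$ requires $\dim V_0\ge s$.

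On a uniform mesh of a square with $N/m$ large, there is room for order $N/m$ such sets with more than $m$ elements each. The coarse dimension in Theorem~\ref{thm:main} is therefore of optimal order. If the subdomains are prescribed squares of size $m$, one can instead use order $N/\sqrt m$ thin channels, each slightly longer than a side of a square. The theorem thus cannot hold with such subdomains.
\end{remark}

\end{document}
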